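# On Learning from Misgraded Exercises

Claude

*Autonomous unpublished manuscript*

## Abstract

In Natarajan's model of learning from exercises, each unsolved instance comes with a grade, the exact length of its optimal solution. We determine how reliable the grades must be. Let solutions have length at most m, let the projections of the operators lie in a family of height r that is learnable with one-sided error, and let each grade be wrong with probability at most η ≤ 1/2. For a fixed number of operators, we give a learner whose cost is exp(O((ηmr log m)^{1/4})) times a polynomial. We prove that the exponent 1/4 is optimal for black-box learners when ηmr ≤ min(m,r)², even if no grade is off by more than one. For problems given by explicit programs, we show that Natarajan's sufficient conditions cease to be sufficient when an inverse-polynomial fraction of the grades is random. This last result assumes the hardness of learning parity with noise, one-way permutations, and non-interactive zero-knowledge proofs.

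## 1. Introduction

In [1], Natarajan gave conditions under which an efficient problem solver can be learned from unsolved exercises. For each operator, consider its *projection*, the set of instances on which it begins an optimal solution. If the projections are learnable with one-sided error, the learner can work upward from easy exercises to hard ones, using its own solutions as training examples.

The argument depends on the teacher knowing the exact difficulty of every exercise. A learner who is told that an exercise needs l steps, and solves it in l steps, knows that each step was optimal. Now suppose the author of a book of integrals has overlooked a short cut. A student who overlooks it too will accept a bad step as a good example, and one such example can ruin a one-sided learner. This can happen only where the student has failed to find the best solution, so one might hope that the damage stays small. We show that it can double repeatedly as the exercises get harder.

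In Section 2, we define sources that misgrade with probability η, and give a learner for families of bounded height r. With a fixed number of operators and solutions of length at most m, it is polynomial when η = O(log³m/(mr)), whatever accuracy is required. In Section 3, we prove our main lower bound. When m and r are polynomially related, no black-box learner is polynomial once η = ω(log⁴m/(mr)). In Section 4, we give the learner the programs of the problem, as in [1]. Under cryptographic assumptions, we construct a family that meets the hypotheses of Theorem 2 of [1] but cannot be learned from slightly misgraded exercises. Both negative results apply to finding any solution, optimal or not.

The framework of [1] was developed for solved problems and opaque operators in [2], and for problem reduction in [3, 4]. Recent theory treats curricula chosen by the learner with the help of a verifier [5], and the reliability of difficulty labels has been examined experimentally [6]. We know of no earlier bounds for misgraded exercises. The immediate bound is that the learner of [1] survives if it never meets a wrong grade. This requires η below about 1/(kdhm³), for k operators, dimension d and error 1/h.

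Several of our tools are borrowed. Repeating a learner until its sample is free of noise is due to Kearns and Li [7]. The hidden closed set of Section 3 follows oracle lower bounds for matroids [8]. Zero-knowledge proofs were used to control malformed examples in [9]. Noisy parities were used for a different separation in reinforcement learning in [10].

## 2. Learning From Misgraded Exercises

We use the framework of [1], taking the instances of a problem to be the binary strings of some length n.

**Defn:** A *problem* D = (G,O) consists of a goal test G and k ≥ 2 operators, specified by polynomial-time programs. The *level* of x is the length of its shortest solution. A *step* (x,o) is *useful* if some shortest solution of x begins with o. We write U for the set of useful steps. The *projection* of o is U(o) = {x | (x,o) ∈ U}.

Let P be an unknown distribution on instances of level at most m. The teacher draws x from P and solves it, choosing uniformly among the useful operators at each instance. The resulting sequence of steps is its *trajectory*. The source EX(l) returns the instance of level l on a fresh trajectory, or null if there is none.

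**Defn:** Let η ≤ 1/2. On request l, an *η-misgraded source* EX_η returns EX(l) with probability 1−η. Otherwise it draws j from a distribution depending only on l, draws x from EX(j), and returns x or null according to a fixed rule. We single out three cases.

(a) The *uniform* source draws j uniformly from {1,…,m} and always returns x.

(b) The *geometric* source returns EX(l−i) with probability (1−η)η^i, for i ≥ 0.

(c) An *off-by-one* source takes j = l−1 and returns x if it lies in a fixed set W of instances that look harder than they are.

**Defn:** A *meta-algorithm* is given the specification of D, an error parameter h and the numerical parameters of the setting, and may call the source. With probability at least 1−1/h it must output a program H with the following property: the instances on which H fails with probability above 1/2 have P-measure at most 1/h. Its *cost* is its own running time plus that of H. As in [2], the latter may depend on h.

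**Defn:** An *ordering* Q for a family of sets F maps each finite set S to the least member of F containing S. The family has *height* at most r if, restricted to the instances of D, it has no chain of more than r strict inclusions.

For example, conjunctions and affine subspaces on n bits have height n+1. Polynomial height is not implied by the hypotheses of [1], and is an additional assumption in our first theorem.

**Theorem 1:** Suppose F contains the projections of D, has height at most r, and has a deterministic polynomial-time ordering. Put

λ = max{1, (ηmr · k ln k · ln(2mk))^{1/4}}.

There is a meta-algorithm that succeeds with every η-misgraded source. Its cost is e^{O(λ)} times a polynomial in n, m, r, k, h and the size and running time of the specification.

**Proof:** We arrange that a run meets only O(λ) harmful grades in expectation, and then repeat until some run meets none. Three devices each save roughly a factor λ: skipping levels, guessing a few unfamiliar steps, and drawing fewer exercises at higher levels.

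For a set S of steps, let cl(S) be the result of applying Q separately for each operator. If S ⊆ U then cl(S) ⊆ U. Chains of closed sets have length at most kr. Set

- g = ⌈λ/ln k⌉, X = ⌊λ/ln(2mk)⌋ and B = ⌊m/g⌋;
- t = 40krh and t_b = t·e^{λ(1−bg/m)};
- q = λ + ln(mt) and p = k^{−g}(2mk)^{−X}/2, so that p ≥ e^{−2λ}/(2k).

A *walk* from x starts with V = cl(S), and continues until it reaches a goal or has taken m steps. At an instance y, it picks an operator uniformly from O in three cases: during its first g steps, when V has no step at y, and when a fresh coin of probability 1/(2m) comes up. Otherwise it picks uniformly among the steps of V at y. After each step, it adds that step to V and closes V again. SEARCH(x,S) makes ⌈q/p⌉ independent walks and returns all the shortest solutions found.

```
Meta-Algorithm A (one run)
begin
  S ← empty set;
  for b = 1,...,B do                    ---phase b---
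    repeat
      with probability 1/(t_b + 1), end the phase;
      x ← EX_η(bg);
      if x is not null and SEARCH(x,S) returns solutions
        of length exactly bg, add all their steps to S;
  output S;
end
```

*The search.* Let S ⊆ U. Call a step of an optimal solution a *surprise* if it lies outside the closure of S and the preceding steps. Call the solution *easy* if it has at most X surprises after its first g steps.

Along an optimal solution we have V ⊆ U. So, after the first g steps, a walk takes an unsurprising step with at least 1−1/(2m) times the teacher's probability, and a surprise with probability at least 1/(2mk). It therefore follows each easy solution with at least p times the teacher's probability.

We may thus regard each walk as being marked with probability p, where a marked walk draws a solution as the teacher would and follows it if it is easy. Identify the first such draw with the teacher's own continuation from x. We obtain:

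(∗) On an event of probability at least 1−e^{−q}, independent of the trajectory, SEARCH finds the teacher's continuation from x whenever that continuation is easy.

*The ideal run.* Call a draw in phase b *poisoned* if x has level below bg and SEARCH finds no optimal solution. Unpoisoned draws preserve S ⊆ U. In the *ideal run*, each draw, together with its search, is conditioned on being unpoisoned. Expectations below refer to the ideal run.

Let S_c be the value of S after phase c. Segment c of a trajectory consists of its steps from levels cg,…,(c−1)g+1. For a fresh trajectory, let Y_c count the steps of segment c that lie outside the closure of S_c and the preceding steps of that segment. Put Y_c = 0 if the trajectory is shorter than cg. Let Z_b = Y_1+…+Y_b, and let f_b be the probability that Z_b > X, given S_1,…,S_b.

Suppose Z_{b−1} ≤ X and j ≤ bg. Then the continuation from level j is easy for any S ⊇ S_{b−1}. Indeed, each of its steps after the first g lies in a segment c < b, and that whole segment is part of the continuation.

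Let r_b be the expected length of the longest chain of closed sets from cl(S_{b−1}) to cl(S_b). Then Σr_b ≤ kr. Define the *gain* of a draw as the length of the longest chain between the closures before and after it. At each pass through the loop, drawing is t_b times as likely as stopping. Hence the expected total gain in phase b, which is at most r_b, equals t_b times the expected gain of one additional draw made at the end of the phase.

With probability at least 1/4, that draw is made from EX(bg) and the event in (∗) occurs. Such a draw is unpoisoned, so the conditioning only raises its probability. It gains at least Y_b if Z_{b−1} ≤ X. Therefore

E[Y_b · 1{Z_{b−1} ≤ X}] ≤ 4r_b/t_b.

By considering the first c with Z_c > X, we see that (X+1)·1{Z_b > X} ≤ Σ_{c≤b} Y_c·1{Z_{c−1} ≤ X}. Thus

E f_b ≤ (4/(X+1)) Σ_{c≤b} r_c/t_c.  (1)

*The chance of poison.* Before conditioning, a draw in phase b is poisoned with some probability π ≤ η. By (∗), also π ≤ η(f_{b−1} + e^{−q}). Let Π be the sum of these probabilities over the run. Phase b makes t_b draws in expectation, and Σ_{b>c} t_b/t_c ≤ m/(λg). So (1) gives

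E Π ≤ 4ηkrm/((X+1)λg) + mt·e^{λ−q} ≤ 4λ + 1 ≤ 5λ.

Let ε be the probability that SEARCH(x,S_B) fails for x drawn from P. Since m < (B+1)g, we have ε ≤ f_B + e^{−q}. Hence E ε ≤ 5kr/t = 1/(8h).

By Markov's inequality, with probability at least 1/4 the ideal run has Π ≤ 20λ, has ε ≤ 1/(2h), and makes at most 4mt·e^λ draws. The probability of such a history in the real run is its ideal probability times ∏(1−π) ≥ e^{−2Π}. So a real run, cut off after 4mt·e^λ draws, achieves ε ≤ 1/(2h) with probability at least e^{−40λ}/4.

Make ⌈4e^{40λ} ln h⌉ runs, and let H call SEARCH with each of the resulting sets. With probability at least 1−1/h, some set has ε ≤ 1/(2h). The instances on which H fails with probability above 1/2 then have measure at most 1/h. •

## 3. A Lower Bound for Black-Box Learners

**Defn:** A *black-box* learner has access to D and F only through calls to the source, G, the operators and Q. The same holds for its output H. All other computation is free, and a call to Q returns the whole set Q(S).

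The meta-algorithms of [1] and of Theorem 1 are of this kind.

**Theorem 2:** Let 0 < η ≤ 1/2, and let λ be an integer with

2 ≤ λ ≤ ½ min{(ηmr)^{1/4}, m^{1/2}, r^{1/2}}.

There is a random choice of D, F and P such that

(a) D has three operators and instances of length O(m), and P is supported on levels at most m.

(b) F contains the projections of D, is closed under intersection, and has height at most r and dimension O(mr).

(c) With the geometric source, a black-box learner that makes T calls, including those of H, solves a fresh instance from P with probability at most 3(T+m)2^{−λ}. The same holds with a suitable off-by-one source.

**Proof:** We divide the instances into stages, each twice as likely as the one before. The first stage is too rare to be seen. Instances of each stage have slightly suboptimal solutions that pass for optimal solutions of the next stage.

*The problem.* Let B = ⌈8λ²/(ηr)⌉ and L = λ²B. The bounds on λ give L+λ ≤ m. Take a complete ternary tree of depth L, whose edges are labelled by the operators. The *position* of a node is its distance from the leaves. *Window* t consists of the steps from positions tλ,…,(t−1)λ+1. Group the λB windows into λ *stages* of B consecutive windows, stage 1 being nearest the leaves. Mark *exits* as follows.

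1. Choose the stage j of the tree with probability μ_j = 2^{j−1}/(2^λ−1), and choose a window of that stage uniformly.
2. Choose a uniform *main path* from the root to the end of this window. Its endpoint is an exit.
3. If j < λ, add a *decoy* in every window of stage j+1. The decoy leaves the main path at a uniformly chosen step of the window, by a uniformly chosen other operator. It continues uniformly to the end of the window, and its endpoint is an exit.

There are publicly known countdown instances c_0,…,c_m. Every operator takes c_i to c_{i−1} for i ≥ 1, and c_0 is the only goal. An exit at position p that ends a window of stage j′ is identified with c_{p+j′}, and its descendants are discarded.

Take 4^λ independent trees, and let P be uniform on their roots. Name all nodes of the complete trees by distinct random strings of length n = O(m). Here n is large enough that a guess at an unseen name succeeds with probability at most 2^{−λ}. The operators fix c_0, the remaining leaves and all unused strings.

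In a tree of stage j, the main-path node at position p has level p+j, while a solution through a decoy has length p+j+1. So the teacher follows the main path, and every tree node has at most one useful operator. For the off-by-one source, let W consist of the main-path nodes whose next step lies in a window with a decoy.

*The family.* Let C = {c_1,…,c_m}. Let F consist of the three projections, the set of all instances, and the sets C ∪ A with |A| ≤ r−2. Distinct projections intersect in C, and (b) follows. If |S∖C| ≤ r−2, then Q(S) = C ∪ S. For larger S, Q(S) is the set of all instances unless S lies within a projection.

*A simulation.* We may assume T+m ≤ 2^λ. We count the drawing of the test instance as a call, and make the learner apply the first L operators of its answer. There are then at most T+m calls. Each draw repeats an earlier tree with probability at most 2^{−λ}. Charging this probability to the call, we treat the trees drawn as independent.

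When an exercise x is a tree node, we give the learner its *view*. This consists of the position of x, and the path from x to an exit at the end of its current window, if there is one. The view of the test instance is its position alone.

We now simulate the remaining calls. The operators act as if the only exits were those in the views, and as if unseen strings were unused. The ordering returns the set of all instances whenever |S∖C| ≥ r−1. The simulated learner cannot solve the test instance. It therefore suffices to bound, within the simulation, the chance that a call is the first to receive an incorrect answer. We also concede if a view shows an exit of stage 1, which has probability at most μ_1 ≤ 2·2^{−λ} per draw.

Given the simulated history, the trees are independent, each conditioned only on its request and on what the source revealed. The source's choice of a main-path node depends only on its position and on the stage of its tree. So the conditional law of the subtree below x is invariant under the tree automorphisms that fix the path in view.

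An operator call on an unseen string is answered incorrectly with probability at most 2^{−λ}. A call on a seen node is answered incorrectly only if it reaches a hidden exit. A candidate for such an exit lies a full window or more below x, so its orbit has at least 3^λ nodes. At most one of them is an exit. The probability is thus at most 3^{−λ}.

*Calls to Q.* Put ν = 2λ/r, and note that ν < ln 2. We claim that any a given steps, at distinct seen nodes of one tree, are all useful with conditional probability at most e^{−νa}.

Suppose the view of x, at position p, shows a path of i ≤ λ steps to an exit of stage j ≥ 2. There are two explanations.

- The tree has stage j, and the path is the end of its main path. This has weight α = wμ_j/B.
- The tree has stage j−1, and the path turns onto a decoy at one of its i steps. That step is not useful. Each choice of step has weight β = w′μ_{j−1}/λ.

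Here w and w′ are the probabilities that the source, having drawn such a tree, returns the main-path node at position p. In each case the operators along the path are uniform, so they do not affect the comparison. The two levels are p+j and p+j−1, and for both sources w′ ≥ ηw. Hence α/β ≤ 2λ/(ηB) ≤ r/(4λ). Also i ≤ λ ≤ r/(4λ). Each step of the path is therefore the useless one with probability

β/(α+iβ) ≥ 2λ/r = ν,

and these events are disjoint. So a_1 given steps on the path are all useful with probability at most 1−a_1ν.

For the other a_2 = a−a_1 steps, apply a uniformly random automorphism fixing the path, and expose it from the top down. Each of these steps is sent to a uniform choice among at least two edges out of the image of its node. At most one of those edges is useful. The steps on the path are unaffected, so the joint probability is at most (1−a_1ν)2^{−a_2} ≤ e^{−νa}. If no path is in view, the same argument applies with a_1 = 0. This proves the claim.

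A call Q(S) is answered incorrectly only if |S∖C| ≥ r−1 and S ⊆ U(o) for some o. If S∖C contains an unseen string, this has probability at most 2^{−λ}. Otherwise, multiplying the claim over the trees bounds it by 3e^{−ν(r−1)} ≤ 3e^{−λ}.

Every call thus contributes at most 3·2^{−λ}, and (c) follows. •

Consider three operators, h = 4 and ηmr ≤ min(m,r)². Up to polynomial factors, the two theorems place the worst-case black-box cost between exp(Ω((ηmr)^{1/4})) and exp(O((ηmr log m)^{1/4})).

## 4. An Example With Explicit Specifications

In [1], the learner may read the programs for G and O, and Q must be an actual algorithm. Moreover, F must describe the projections on all strings, including those that the teacher never visits. We now meet these requirements. The assumptions used are stated in Appendix A.

**Theorem 3:** Fix 0 < c < 1 and 0 < δ < c/5. Assume LPN(c), one-way permutations, and non-interactive zero-knowledge proofs for NP. There are a family M of two-operator problems, with a size parameter N, and a family of sets F such that

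(a) F contains the projections of every problem in M, and is polynomial-time learnable with one-sided error.

(b) On problems of size N, F has height at most r, where r = Θ(N^{1+δ}).

(c) For some m = Θ(N^{2δ}) and η = Θ(N^{5δ−c}), M has no meta-algorithm of polynomial cost with the uniform source, even for h = 4.

Taking c = 1−δ gives ηmr = O(N^{9δ}). So if LPN(c) holds for all c < 1, along with the other two assumptions, the rate tolerated in Theorem 1 cannot be raised to (mr)^{−1+γ} for any γ > 0.

**Proof:** The useful operator will be a parity of the current instance. The solutions that a learner can discover will display these parities only with noise.

*Plans.* Let g = ⌈N^δ⌉, L = g² and m = 2g²+g. Let η = 24g⁵N^{−c}, which is at most 1/2 for large N. Moves are bits, indexed L,…,1 in the order played. Window t, for 1 ≤ t ≤ g, consists of the indices tg,…,(t−1)g+1.

Let (Γ_0,Γ_1) be a pseudorandom generator on g-bit seeds, where Γ_0 is a permutation and Γ_1 has L+g output bits. For |v| = g and |z| ≤ L, define

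LOCK(v,z) = (Γ_0(v), Γ_1(v) ⊕ z0…0).

For each length of z this map is injective, and its range has density at most 2^{−g}. Its value is pseudorandom when v is uniform and used nowhere else.

A problem has secrets s_1,…,s_g ∈ GF(2)^N and K ∈ {0,1}^g. Its *public key* consists of y = Γ_0(K), a reference string for the proof system, and an encryption of the s_t. All encryptions use the key Γ_1(K). The family M contains the problems whose reference string is sound.

A *plan* consists of rows a_1,…,a_L ∈ GF(2)^N and a vector e ∈ {0,1}^L. The *right move* at index i of window t is u*_i = ⟨a_i,s_t⟩. The lock of window t is

LOCK(u* ⊕ e on window t, u* on the windows above t).

Call a window *clean* if e vanishes on it. Let κ(t) be the highest clean window not above t, or 0 if there is none.

By a fixed rule, give the indices positive integer weights such that, in each unclean window t, the support of e has total weight g(t−κ(t)). This is possible because the support has at most g elements. All other indices have weight 1. For u ≠ u*, let Φ(u) be gκ(t_1) plus the total weight of the wrong moves of u, where t_1 is the window of the first wrong move. Let Φ(u*) = 0.

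*Instances.* There are three kinds, each carrying the public key and padded to a common length that determines N.

A *playing instance* at position p, in window t, contains a ciphertext Z, the moves u_L,…,u_{p+1} already made, the rows a_1,…,a_p, the locks of windows 1,…,t, and accepted proofs π_1,…,π_p. The proof π_i asserts that Z encrypts a plan whose first i rows, and whose locks up to the window of i, are those shown. This is an NP statement with witness K.

The operator o_b records the move b and erases a_p and π_p. If this completes window t, it applies LOCK to the moves of that window and the earlier moves. If the result equals the stored lock, the lock *opens*, and the next instance is countdown number 2gt. Otherwise the lock is erased and play continues. After window 1, it continues with an audit.

An *audit instance* contains Z, all L moves u, and a string z of length below g, initially empty. The operator o_b appends b to z. When z reaches length g and Γ_0(z) = y, the operator uses z to decrypt and goes to countdown number Φ(u), or number 0 if Z holds no plan. If Γ_0(z) ≠ y, it goes to an unsolvable string.

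Both operators decrease a positive *countdown* by one, and countdown 0 is the goal. All other strings are fixed by both operators.

*The projections.* From a playing instance at position p, every way of continuing the moves extends to a solution. Its length is p+g plus a *penalty*, which is gt if lock t opens and Φ(u) if no lock opens.

Let t_0 be the window of the first wrong move already recorded, or the current window if there is none. We claim that the penalty always equals gκ(t_0) plus the total weight of all wrong moves.

Suppose first that the completed play has a wrong move, the first being in window t_1. Then κ(t_1) = κ(t_0). For either t_1 = t_0, or the play passed windows t_0,…,t_1+1 without error, in which case none of them is clean. If no lock opens, the claim is the definition of Φ. If a lock opens, it must be lock t_1, and the wrong moves are the support of e in that window. The claim then follows from the choice of weights. Finally, a play without wrong moves opens lock κ(t_0), or reaches the audit with Φ = 0 if κ(t_0) = 0. This proves the claim.

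It follows that the right move is the only useful one. Thus U(o_b) consists of the playing instances with ⟨a_p,s_t⟩ = b, the audit instances for which zb is a prefix of K, and the positive countdowns.

Let F contain the empty set, the set of all strings, and the following sets. Choose a public key, an affine subspace V_t of GF(2)^N (possibly empty) for each window, and at most one string of each length below g. Take the playing instances for that key whose current row is in V_t, the audit instances whose z is a chosen string, and the positive countdowns.

This family contains the projections, is closed under intersection, and has polynomial dimension. Its ordering checks the form of the examples and computes affine hulls. Its height on problems of size N is at most r = g(N+1)+g+2. With Theorem A, this proves (a) and (b).

*Hardness.* Choose the secrets and the public key at random. The problem is in M except with negligible probability. Let P give playing instances at position L, with uniform rows, fresh ciphertexts and proofs, and independent bits e_i of mean 1/(2g). These instances have level at most m. Each window is clean with probability at least 1/2, so the teacher reaches the audit with probability at most 2^{−g}.

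Say that the learner *wins* if its answer to a fresh test instance opens a lock or spells out a preimage of y in the audit. This can be checked without the secrets. A meta-algorithm with h = 4 wins with probability at least 9/32 − o(1).

Suppose it has polynomial cost. Prepare polynomially many answers in advance for each request, treating all l > m alike. We alter the experiment in three stages.

First, replace any audit exercise by null, and simulate the reference string and all proofs. Now K is used only through the generator, so we may replace y and the encryption key by independent uniform strings. Then replace every plaintext by zeros. The winning probability changes negligibly. The erased rows now appear nowhere. Hence the recorded moves of each exercise are independent uniform bits, outside the negligible event that some s_t is zero.

Second, consider the *shape* of an answer: null, a particular countdown, or a playing instance at a particular position p. The shape is independent of the rows and secrets. Whether the teacher reaches position p, in window t, depends only on the windows above t. So, given request l and this shape, the restriction of e to windows 1,…,t has probability proportional to its prior probability times

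η/m + (1−η)·1{p + g + gκ(t) = l}.

Flipping one bit changes this probability by a factor of at most Λ = 2gm/η. By the choice of η, we have N^{−c} ≤ 1/(4LΛ). Lemma B therefore lets us write this part of e as e′ ⊕ e″, where e″ is independent of e′ and has independent bits of mean N^{−c}. The same holds for the test instance. By averaging, fix all shapes and all vectors e′ without decreasing the winning probability. They serve as advice to the reductions below.

Third, call a lock in an exercise *distant* if it belongs to a window below the current one. Call all locks of the test instance distant. We replace the distant locks by uniform strings, for t = 1,…,g in turn.

Suppose this has been done for the windows below t. The other locks of those windows involve window t only through recorded moves. So s_t now enters only through the bits ⟨a_i,s_t⟩ ⊕ e″_i, for unerased rows of window t, which are used in forming lock t. By LPN(c), we may replace these bits by uniform bits. The first argument of each distant lock of window t is then uniform and used nowhere else, so that lock may be replaced by a uniform string. Over all t, the winning probability changes negligibly.

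In the final experiment the locks of the test instance are uniform. The probability that any of them can be opened is at most g2^{−g}. The experiment can also be run from a uniform y without its preimage, so that preimage is found with negligible probability. The learner therefore wins with negligible probability, a contradiction. •

## 5. Conclusion

The grades attached to exercises carry information that the learner cannot in general do without. For a fixed number k ≥ 3 of operators and polynomially related m and r, black-box learners tolerate misgrading at rate 1/(mr), up to logarithmic factors, and no more. Under the assumptions of Section 4, reading the specification does not improve this exponent.

Three questions remain. Our threshold lies between log³m/(mr) and log⁴m/(mr), and we have not located it further. The explicit example approaches the threshold only when m is a small power of r. Finally, Theorem 1 gives no useful bound for families of exponential height.

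## Appendix A

We collect here the background used above. The *dimension* of F is the base-two logarithm of the number of sets it induces on strings of length at most n.

**Theorem A** ([1], Appendix A): If F has polynomial dimension, is closed under intersection, and has a polynomial-time ordering, then it is polynomial-time learnable with one-sided error.

All three assumptions of Theorem 3 concern non-uniform adversaries of polynomial size.

**Defn:** *LPN(c)* is the assumption that, for uniform s ∈ GF(2)^N, polynomially many pairs (a, ⟨a,s⟩ ⊕ e) are indistinguishable from uniform. Here each a is uniform and each e is an independent bit of mean N^{−c}.

A *one-way permutation* yields a pseudorandom generator (Γ_0,Γ_1) of any polynomial length, in which Γ_0 is itself a one-way permutation. One iterates the permutation, outputting the last iterate together with the hard-core bits. It also yields perfectly correct private-key encryption that is secure for many messages. See [12].

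**Defn:** A *non-interactive zero-knowledge proof system* has a randomly generated reference string and a deterministic polynomial-time verifier, such that

(a) A witness for a true statement efficiently yields an accepted proof.

(b) Except with negligible probability, the reference string is *sound*: no false statement within the given polynomial length has an accepted proof.

(c) The reference string and the proofs of polynomially many true statements can be simulated indistinguishably without the witnesses.

Such systems exist for NP under, for instance, the learning with errors assumption [13].

The last lemma extracts independent noise from dependent noise. This additive approach is discussed in [11], which uses a different reduction for noise rates near 1/2.

**Lemma B:** Let μ be a distribution on {0,1}^d whose values at neighbouring points differ by a factor of at most Λ. Let θ ≤ 1/(4dΛ). Then μ is the law of e′ ⊕ e″, where e″ is independent of e′ and has independent bits of mean θ.

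**Proof:** Adding noise to one coordinate applies the operator (1−θ)I + θJ, where J flips that coordinate. Its inverse is ((1−θ)I − θJ)/(1−2θ). Applying all d inverses to μ gives a function of total mass one. Its value at e is a positive multiple of

Σ_v (−θ/(1−θ))^{|v|} μ(e ⊕ v) ≥ μ(e)·(2 − (1+2θΛ)^d),

where |v| is the Hamming weight of v. The right side is nonnegative, since 2θΛd ≤ 1/2. The function is therefore a distribution, and we take it as the law of e′. •
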